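# Hardness of the Minimum Volume Confidence Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** To use a confidence set in an A/B test, one must decide whether it meets another. To use it in a bandit algorithm, one must maximize a mean over it. This paper shows that both tasks are NP-hard for the *minimum volume confidence sets* of the multinomial parameter, with all counts written in unary. At every fixed confidence level, it is NP-complete to distinguish sets that overlap with an inverse polynomial margin from sets that are separated by such a margin. This holds even when one sample has only three observations. For samples of equal size, intersection is NP-hard when the level is part of the input. Finally, at every fixed level, the upper confidence bound on a mean is NP-hard to compute to inverse polynomial accuracy. Unless P = NP, the disjointness question of Lin, Li, Pimentel-Alarcón and Malloy therefore has no efficient solution for a general number of categories.

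## I. Introduction

An exact confidence set for a categorical distribution can be formed by keeping every parameter under which the observed counts are not among the least likely outcomes. For two categories the idea goes back to Sterne [1] and Crow [2]. Chafaï and Concordet [3] carried it to $k$ categories. Malloy, Tripathy and Nowak [4] proved that the resulting sets have the smallest possible average volume, and proposed using them to bound means in bandit algorithms.

These minimum volume confidence sets (MVCs) are level sets of a discontinuous $p$-value, and they need not be convex or connected. Lin, Li, Pimentel-Alarcón and Malloy [5] studied the regions on which the $p$-value is continuous and asked how to decide whether two MVCs are disjoint. They gave a numerical procedure for $k=3$ and left larger $k$ open. The strongest later result is the certified test of [6]. It works with a margin and applies to any $k$, but it sums over all outcomes on each cell of an adaptive partition and may return no verdict.

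A separate line of work accelerates the evaluation of the $p$-value at one parameter [7], [8], [9]. Abraham [9] also proves a conditional lower bound for such evaluations with a general separable statistic. These results do not address the cost of searching over the parameter.

As observed in [5], likelihood comparisons are linear inequalities in logarithmic coordinates. The search thus resembles the densest hemisphere problem [10] and chance constrained linear programming [11], both of which are NP-hard. In those problems, however, the inequalities are supplied as input. For an MVC they are dictated by the multinomial law, there is one for every possible outcome, and the data are only a table of counts.

This paper shows that such tables suffice to encode NP-complete problems. We prove three results.

1. At every fixed level, deciding intersection with an inverse polynomial margin is NP-complete (Theorem 1). One sample may have size three, so that its $p$-value is a sum of only $O(k^3)$ terms.
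2. With the level as part of the input, deciding intersection is NP-hard for two samples of the same size (Theorem 2).
3. At every fixed level, maximizing a mean over a single MVC is NP-hard, even with additive error $k^{-5}$ (Theorem 3).

## II. Notation and Basic Definitions

An *outcome* is a vector $x$ of $k$ nonnegative integer counts, and its *size* is $|x|=\sum_i x_i$. Let $\Delta_k$ be the probability simplex and $\mathbf e_i$ the $i$th unit vector. Write $x!=\prod_i x_i!$, so that
$$\mathbb P_p(x)=\frac{|x|!}{x!}\prod_i p_i^{x_i},\qquad p\in\Delta_k .$$
For a vector $b$ and an index set $F$, put $b(F)=\sum_{i\in F}b_i$.

**Definition 1.** ($p$-value; MVC [4], [5]) The *tail* of $x$ at $p$ is the set of outcomes $z$ of size $|x|$ with $\mathbb P_p(z)\le\mathbb P_p(x)$. The $p$-value $\rho_x(p)$ is the probability of the tail, and
$$\mathcal C^\star_\alpha(x)=\{p\in\Delta_k:\rho_x(p)\ge\alpha\}.$$

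The next definition adds a geometric margin to the margin in the level used in [6].

**Definition 2.** (Robust intersection) The input consists of outcomes $x,y$ and a margin $\tau>0$. The pair *overlaps* if $\mathcal C^\star_{\alpha+\tau}(x)\cap\mathcal C^\star_{\alpha+\tau}(y)$ contains a $(k-1)$-dimensional Euclidean ball of radius $\tau$. It is *separated* if $\mathcal C^\star_{\alpha-\tau}(x)$ and $\mathcal C^\star_{\alpha-\tau}(y)$ are at distance at least $\tau$. The problem is to decide whether the pair overlaps, given that one of these two cases holds.

**Definition 3.** (Upper confidence bound) For rewards $c\in[0,1]^k$,
$$\mathrm{UCB}_\alpha(x,c)=\sup\{\langle c,p\rangle:p\in\mathcal C^\star_\alpha(x)\}.$$

All counts, and the integer $1/\tau$, are written in unary. Polynomial time therefore means polynomial in $k$, the sample sizes and $1/\tau$.

We reduce from Clique, Independent Set and Vertex Cover [12]. The input graph is $G=(V,E)$ with $V=\{1,\dots,\nu\}$, and $\nu$ may be assumed large. Asymptotic notation refers to $\nu\to\infty$. When $\alpha$ is fixed, constants may depend on it. Symbols introduced for one reduction are local to its subsection.

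## III. Hardness of the Minimum Volume Confidence Sets

### A. Controlling Ties and Large Counts

Each reduction makes selected outcomes almost exactly as likely as the observed one. A standard Sidon set (compare [13]) prevents unwanted ties.

**Observation 1.** Let $\sigma_v=v+2\nu v^2$ for $1\le v\le\nu$. Then $\sigma_v\le3\nu^3$, and $\sigma_u+\sigma_v$ determines the multiset $\{u,v\}$.

Indeed, the residue of the sum modulo $2\nu$ determines $u+v$, and then $u^2+v^2$ is determined as well.

We also need to describe the MVC of an outcome whose counts are all large. For an outcome $m$ of size $n$ with positive counts, define
$$\chi_m(p)=\sum_i\frac{(np_i-m_i)^2}{m_i},\qquad X_p(z)=\sum_i\frac{(z_i-np_i)^2}{np_i},\qquad \Pi_m=\mathbb P_{m/n}(m).$$

**Proposition 1.** Put $\Lambda=k\log(n+1)$ and $\eta=\Lambda^{3/2}(\min_i m_i)^{-1/2}$. Suppose $\eta$ is below a sufficiently small absolute constant.

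1. If $\rho_m(p)\ge1/(n+1)$, then $\chi_m(p)\le3\Lambda$.
2. If $\chi_m(p)\le3\Lambda$, then $X_p(m)=\chi_m(p)+O(\eta)$. Moreover, every outcome $z$ of size $n$ with $X_p(z)\le4\Lambda$ satisfies
$$\log\mathbb P_p(z)=\log\Pi_m-\tfrac12X_p(z)+O(\eta).$$
3. If $\chi_m(p)\le k-k^{3/4}$, then $\rho_m(p)=1-O(k^{-1/2})$. If $\chi_m(p)\ge k+k^{3/4}$, then $\rho_m(p)=O(k^{-1/2})$.

The proof is in Appendix A.

### B. Intersection at a Fixed Level

By Proposition 1, a large sample confines the parameter to a small ellipsoid. We place this ellipsoid next to a point where many discontinuities of the other $p$-value meet.

**Theorem 1.** *Fix a rational $\alpha\in(0,1)$. Robust intersection at level $\alpha$ is an NP-complete promise problem. It is NP-hard even when $|x|=3$. For every fixed $\epsilon>0$, it is also NP-hard when $|x|\le|y|\le|x|^{1+\epsilon}$.*

*Proof.* Membership in NP is proved in Appendix B. For hardness, we test whether $G$ has a clique of size $r$, where $2\le r\le\nu$. Add $\nu^2$ loops at every vertex, and call the edges and loops *links*. An $r$-clique spans $R=r\nu^2+\binom r2$ links.

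Let $n\ge3$ be any integer bounded by a fixed power of $\nu$, and put
$$h=\nu^{-10},\qquad\delta=h^{40},\qquad\tau=h^{56}/n .$$
The categories are $0$, $*$, the vertices, the links, and $h^{-22}$ *fillers*. Thus $k\sim h^{-22}$.

*Step 1: the first outcome.* Set $x=(n-3)\mathbf e_0+3\mathbf e_*$. Describe $p$ by the intensities $\lambda_i=np_i/p_0$, $i\ne0$. An outcome $z$ of size $n$ with $z_0=n-j$ satisfies
$$\mathbb P_p(z)=p_0^n\,\frac{n!}{(n-j)!\,n^j}\prod_{i\ne0}\frac{\lambda_i^{z_i}}{z_i!},\qquad p_0^n=\Big(1+\frac1n\sum_{i\ne0}\lambda_i\Big)^{-n}.\tag{1}$$
Define $p^\circ$ by
$$\lambda_*=h^7,\qquad\lambda_v=h^8e^{h\sigma_v},\qquad\lambda_\ell=\frac{h^5e^{-h(\sigma_u+\sigma_v)}}{\beta_\ell},\qquad\lambda_{\rm filler}=\theta h^{22}.$$
Here $\ell=uv$ is a link, and $\beta_\ell$ is $6$ for an edge and $3$ for a loop. The number $\theta$ will lie between two positive constants. Then $A:=\mathbb P_{p^\circ}(x)=\Theta(h^{21})$, and each outcome
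$$z^\ell=(n-3)\mathbf e_0+\mathbf e_u+\mathbf e_v+\mathbf e_\ell$$
also has probability exactly $A$.

No other outcome ties with $x$. To see this, give degrees $0,5,7,8,22$ to category $0$, links, $*$, vertices and fillers, respectively. The degree of an outcome is the sum of the degrees of its draws. By (1):

- An outcome of degree at least $22$ has probability $O(h^{22})$.
- An outcome of degree at most $20$ has $j\le4$ and probability $\Omega(h^{20})$.
- Degree $21$ arises only as $7+7+7$, which is $x$, or as $8+8+5$.

In the last case, let the draws be $u',v'$ and $\ell=uv$. The log-likelihood ratio to $x$ is $h(\sigma_{u'}+\sigma_{v'}-\sigma_u-\sigma_v)$ plus $0$ or $\pm\log2$. By Observation 1, its absolute value is at least $h$ unless the outcome is $z^\ell$.

Let $\mathcal B$ consist of the outcomes $z\ne x$ of degree at most $21$ with $\mathbb P_{p^\circ}(z)\ge A$. This set has polynomial size, involves no filler, and does not depend on $\theta$. Hence $\mathbb P_{p^\circ}(\mathcal B)-(R-\frac12)A=(p_0^\circ)^nK$, where $K=1+o(1)$ does not depend on $\theta$. Use (1) to choose $\theta$ so that
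$$\mathbb P_{p^\circ}(\mathcal B)-(R-\tfrac12)A=1-\alpha.\tag{2}$$
Since $1+s\le(1+s/n)^n\le e^s$ for $s\ge0$, this $\theta$ lies between positive constants depending only on $\alpha$.

*Step 2: the second outcome.* Obtain $q$ from $p^\circ$ by multiplying each vertex coordinate by $1+\delta$ and compensating in coordinate $0$. Put
$$\bar q=\frac{h^8p_0^\circ}{n},\qquad M=\frac{k}{\delta^2\bar q\,(r+1/4)}.$$
Choose integers $y_i$ with $|y_i-Mq_i|\le1$. They can be computed in polynomial time, and $n\le|y|\le n\nu^{1101}$. Every $y_i$ is at least $\delta^{-2}$, and $\hat q=y/|y|$ satisfies $\hat q_i=q_i(1+O(\delta^2))$. Define
$$Q(p)=\frac1{\delta^2\bar q}\sum_i\frac{(p_i-\hat q_i)^2}{\hat q_i}.$$
Then $\chi_y(p)=(1+O(\delta^2))\,kQ(p)/(r+1/4)$. Proposition 1 applies with $\eta=O(h^6)$. Since $k^{-1/4}=o(1/r)$, it gives
$$Q(p)\le r+\tfrac15\ \Rightarrow\ \rho_y(p)=1-o(1),\qquad Q(p)\ge r+\tfrac3{10}\ \Rightarrow\ \rho_y(p)=o(1).\tag{3}$$

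*Step 3: the first $p$-value on the ellipsoid.* Suppose $Q(p)\le r+\frac25$. Then
$$|p_i/\hat q_i-1|\le\delta\sqrt{(r+1)\bar q/\hat q_i}.$$
This is $O(h^{32})$ for every category, and $O(\delta\nu^{-4})$ for $*$ and the links. Thus all intensities, and also $p_0^n$, are within a factor $1+O(h^{32})$ of their values at $p^\circ$. By Step 1, only the outcomes $z^\ell$ can change their membership in the tail.

Let $S(p)$ be the number of links $\ell$ with $z^\ell$ in the tail. Equation (2) gives
$$\rho_x(p)=\alpha+\big(S(p)-R+\tfrac12+o(1)\big)A.\tag{4}$$
Write $p_v=\hat q_v(1-\delta t_v)$ for $v\in V$. Since $1\le\hat q_v/\bar q\le1+O(\nu^{-7})$, we have $\|t\|^2\le Q(p)$. For $\ell=uv$,
$$\log\frac{\mathbb P_p(z^\ell)}{\mathbb P_p(x)}=\delta\big(2-t_u-t_v+O(\nu^{-4})\big).\tag{5}$$
Finally, $\sqrt Q$ and each $t_v$ are $O(nh^{-55})$-Lipschitz functions of $p$. Moving $p$ by $\tau$ changes them by $O(h)$.

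*Step 4: a clique gives overlap.* Set $t_v=1+1/(20r)$ on an $r$-clique. Compensate in coordinate $0$, and leave the other coordinates of $\hat q$ unchanged. This point has $Q\le r+\frac18$. Throughout the ball of radius $\tau$ around it, $Q\le r+\frac15$, and (5) gives $S\ge R$. By (3) and (4), the pair overlaps.

*Step 5: no clique gives separation.* Suppose $G$ has no $r$-clique and $Q(p)\le r+\frac25$. The set $U=\{v:t_v\ge1-\nu^{-3}\}$ has at most $r$ elements. By (5), only loops at vertices of $U$ contribute to $S(p)$.

If $|U|<r$, then $S(p)\le(r-1)\nu^2+|E|<R$. If $|U|=r$, any edge $uv$ not contained in $U$ satisfies
$$t_u^2+t_v^2\le r+\tfrac25-(r-1)(1-\nu^{-3})^2\le\tfrac32 .$$
Then $t_u+t_v\le\sqrt3$, so this edge does not contribute. Since $U$ is not a clique, again $S(p)<R$.

By (3) and (4), we have $Q>r+\frac25$ on $\mathcal C^\star_{\alpha-\tau}(x)$ and $Q<r+\frac3{10}$ on $\mathcal C^\star_{\alpha-\tau}(y)$. The Lipschitz bound shows that the pair is separated.

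The two restrictions in the theorem follow by taking $n=3$ and $n=\nu^{\lceil1101/\epsilon\rceil}$, respectively. ∎

### C. Samples of Equal Size

When the sizes agree, neither sample confines the parameter more tightly than the other. We instead add background categories that penalize displacement at every scale. The construction is easiest to state as a counting problem.

Consider a finite set $I$ of *items* with weights $w_i$, and a threshold $T$. For $F\subseteq I$ with $|F|\le3$, put $\omega_F=w(F)-T$. For $b\in\mathbb R^I$, define
$$K_F^\pm(b)=\#\Big\{s\in\{-1,1\}^F:\sum_{i\in F}s_ib_i>\omega_F\pm\tfrac12\Big\},\qquad K^\pm(b)=\sum_{|F|\le3}K_F^\pm(b).$$

**Proposition 2.** Given $G$ and $1\le r\le\nu$, one can compute in polynomial time a set $I$ and integers $w_i,T,W,R$ with
$$10^8\le W\le10^6|I|,\qquad|w_i-W|\le\frac W{1000},\qquad|T-3W|\le\frac W{1000},\qquad 0<R=O(|I|^3),$$
and with the following properties.

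1. If $G$ has an independent set of size $r$, then $K^-(b)=R$ for some $b$ with $\|b\|_\infty\le11$.
2. Otherwise, $K^+(b)\ge R+4$ for every $b\in\mathbb R^I$.

*Proof. Construction.* Apply Observation 1 to the $\nu+1$ elements of $V\cup\{o\}$. Let $a(v)\in\{0,1\}^D$ be the binary digits of $\sigma_v$, where $D=O(\log\nu)$ is chosen so that digit $D$ is always zero.

We use positional weights, as in the classical numerical reductions of [12]. Each item has a *type* $a\in\{0,1,2\}^D$ and an *offset* $\phi$. Put $U_j=100^{j+1}$ and $W=100^{D+3}$. The weight of the item and the threshold are
$$w=W+\sum_{j=1}^Da_jU_j+\phi,\qquad T=3W+2\sum_{j=1}^DU_j .$$
The *gadget* items are as follows, where $\mathbf 2=(2,\dots,2)$.

| Item | Copies | Type | Offset |
|---|---|---|---|
| $v\in V\cup\{o\}$ | $1$ | $a(v)$ | $0$ |
| $\bar v$, for $v\in V$ | $8\nu$ | $a(v)$ | $11$ |
| $\ell_v$, for $v\in V$ | $1$ | $\mathbf 2-a(v)-a(o)$ | $-10$ |
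| $\ell_{uv}$, for $uv\in E$ | $8\nu$ | $\mathbf 2-a(u)-a(v)$ | $13$ |

Let $k_g$ be their number. Put $Z=1+100+100^2$ and $M=1000k_gZ^D$. For every type $a$, add $M\cdot100^{a_1+\dots+a_D}$ *background* items of that type, with offset $50$. There are $k_b=MZ^D$ background items, a number polynomial in $\nu$.

For a triple $F$, let $d_j$ be the sum of its three $j$th digits, minus $2$. Then
$$\omega_F=\sum_jd_jU_j+\phi(F),\qquad\Big|\sum_{l<j}d_lU_l+\phi(F)\Big|<0.06\,U_j\quad(1\le j\le D).\tag{6}$$
The *level* of $F$ is the largest $j$ with $d_j\ne0$, if there is one. We divide the sets of at most three items into three classes.

- A set is *inner* if it has at most two items, or if it is a triple of some level $j$ with $d_j<0$. In these cases $\omega_F\le-0.9W$ and $\omega_F\le-0.94U_j$, respectively.
- A triple is *special* if it consists of gadget items and all $d_j$ vanish.
- Every other triple is *outer*, and has $\omega_F\ge30$.

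Digit $D$ forces a special triple to contain exactly one item $\ell_v$ or $\ell_{uv}$. Observation 1 then determines the types of the other two. The special triples are therefore
$$\{v,o,\ell_v\}\ \ (\omega=-10),\qquad\{\bar v,o,\ell_v\}\ \ (\omega=1),\qquad\{u,v,\ell_{uv}\}\ \ (\omega=13),$$
and the versions of the last triple that use $\bar u$ or $\bar v$, which have $\omega\ge24$. Set
$$R_0=\sum_{F\text{ inner}}2^{|F|},\qquad R=R_0+8\nu-4r .$$

*Proof of 1.* Let $b$ equal $11$ on an independent set of $r$ vertex items, and $0$ elsewhere. Every sign pattern of every inner set is counted. An outer triple contains at most two vertex items, so it contributes nothing. The triple $\{v,o,\ell_v\}$ contributes $4$ if $b_v=11$ and $8$ otherwise. No other special triple contributes. Thus $K^-(b)=R$.

*The background.* We claim that for every $b$,
$$\sum_{F\text{ inner or outer}}K_F^+(b)\ge R_0.\tag{7}$$
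An inner set always retains at least half of its sign patterns, so it loses at most four. If an inner triple of level $l$ loses a pattern, it has a member with $|b_i|\ge0.3U_l$. If a smaller set loses a pattern, it has a member with $|b_i|\ge0.3U_1$. In either case, charge the set to such a member.

Fix a charged item $i$, and let $j\le D$ be largest with $|b_i|\ge0.3U_j$. Every triple charged to $i$ has level at most $j$. Call an outer triple *active for $i$* if it contains $i$ and $d_j=\dots=d_D=0$. By (6), an active triple has $\omega_F+\frac12<|b_i|$, and hence $K_F^+(b)\ge1$.

To compare the numbers of charged and active sets, complete $i$ with two independent uniformly random background items. Their digits are independent, with probabilities proportional to $1,100,100^2$. According as digit $l$ of $i$ is $0$, $1$ or $2$,
$$Z^2\Pr(d_l=0)=30000,\ 200,\ 1,\qquad Z^2\Pr(d_l<0)=201,\ 1,\ 0 .$$
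Let $A_l=\Pr(d_l=\dots=d_D=0)$, so that $A_{l-1}\le A_l/2$. The probability of level $l$ with $d_l<0$ is at most $A_l/100$. Summed over $l\le j$, it is at most $A_j/50$. Also,
$$k_b^2A_j\ge k_b^2Z^{-2D}=M^2=1000k_gk_b .$$

At most $4k_gk_b$ sets containing $i$ have size at most two or contain a gadget item other than $i$. The number of sets charged to $i$ is therefore at most
$$\tfrac12k_b^2A_j/50+4k_gk_b\le0.014\,k_b^2A_j .$$
At most $3k_b$ ordered completions repeat an item. The number of triples active for $i$ is therefore at least
$$\tfrac12\big(0.98\,k_b^2A_j-3k_b\big)\ge0.48\,k_b^2A_j .$$
A triple is active for at most three items, and $0.48/3>4\cdot0.014$. The active triples thus make up for all lost patterns, which proves (7).

*Proof of 2.* By (7), it suffices to show that the special triples contribute at least $8\nu-4(r-1)$. If $|b_o|+|b_{\ell_v}|>1.5$ for some $v$, each of the $8\nu$ triples $\{\bar v,o,\ell_v\}$ contributes. If $|b_u|+|b_v|>13.5$ for some edge, each of the $8\nu$ triples $\{u,v,\ell_{uv}\}$ contributes. In either case we are done.

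Otherwise, the vertices with $|b_v|\ge8$ form an independent set, so there are at most $r-1$ of them. The triple $\{v,o,\ell_v\}$ contributes at least $4$ for each of these vertices. For every other vertex, $|b_v|+|b_o|+|b_{\ell_v}|<9.5$, and the triple contributes $8$. ∎

We now realize the sign patterns as outcomes near the mode of a multinomial distribution.

**Theorem 2.** *Given outcomes $x,y$ of the same size and a rational $\alpha$ written in binary, it is NP-hard to decide whether $\mathcal C^\star_\alpha(x)\cap\mathcal C^\star_\alpha(y)\ne\emptyset$.*

*Proof.* Take the instance of Proposition 2. The categories are $I\cup\{*,0\}$. Put $w_*=T$ and $N=k^{20}$. Define an outcome $m$ by $m_0=N^2$ and $m_i=\lceil N/w_i\rceil$ for $i\ne0$. Set
$$x=m+\mathbf e_*-\mathbf e_0,\qquad y=m-\mathbf e_*+\mathbf e_0,\qquad\alpha=1-(R+2)\Pi_m .$$
The common size $n$ is polynomial in $\nu$, so $\alpha$ has polynomially many bits. All counts are $\Omega(k^{19})$, and Proposition 1 applies to $m$ with $\eta=O(k^{-7})$. Also $\Pi_m=O(m_*^{-1/2})$, so $\alpha>\frac12$.

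Let $\mathcal B(p)$ be the set of outcomes strictly more likely than the less likely of $x$ and $y$. Then $p$ lies in both MVCs exactly when
$$\mathbb P_p(\mathcal B(p))\le(R+2)\Pi_m.\tag{8}$$

Write the outcomes of size $n$ as $m[z]=m+\sum_{i\ne0}z_i(\mathbf e_i-\mathbf e_0)$. For $p$ with positive coordinates,
$$\mathcal E(z):=2N\log\frac{\mathbb P_p(m)}{\mathbb P_p(m[z])}=\sum_{i\ne0}\big(\psi_i(z_i)-b_iz_i\big)+\psi_0\Big(\sum_{i\ne0}z_i\Big),$$
where
$$b_i=2N\log\frac{m_0\,p_i}{p_0\sqrt{m_i(m_i+1)}},$$
$$\psi_i(j)=2N\log\frac{(m_i+j)!}{m_i!\,(m_i(m_i+1))^{j/2}},\qquad\psi_0(j)=2N\log\frac{(m_0-j)!\,m_0^j}{m_0!}.$$
Every real vector $b$ arises from some $p$. For $i\ne0$, the sequence $\psi_i$ is convex, with
$$\psi_i(0)=0,\qquad\psi_i(\pm1)=N\log(1+1/m_i)=w_i+o(1),\qquad\psi_i(\pm2)=4w_i+o(1).$$
Moreover $\psi_0\ge0$, and $\psi_0(j)=o(1)$ for $|j|\le3$.

Call $z$ a *sign vector* if it equals $\pm1$ on a set $F\subseteq I$ of size at most three and vanishes elsewhere. Then $\mathcal E(z)=w(F)-\langle b,z\rangle+o(1)$. Membership in $\mathcal B(p)$ means that $\mathcal E(z)$ is less than
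$$\max\{\mathcal E(\mathbf e_*),\mathcal E(-\mathbf e_*)\}=T+|b_*|+o(1).$$
Consequently $\mathcal B(p)$ contains $m$, and at least $K^+(b)$ sign vectors give members of $\mathcal B(p)$. When $b_*=0$, at most $K^-(b)$ do.

*Suppose $G$ has an independent set of size $r$.* Take $b$ from Proposition 2, with $b_*=0$. An item with $|z_i|=1$ adds at least $0.99W$ to $\mathcal E(z)$. A coordinate with $|z_i|\ge2$ adds at least $3.9W$, and $z_*\ne0$ adds at least $2.99W$. So only sign vectors, and at most one of $\pm\mathbf e_*$, give members of $\mathcal B(p)$. Hence $|\mathcal B(p)|\le R+1$. Since $\mathcal E\ge0$, each outcome has probability at most $\mathbb P_p(m)\le\Pi_m$. Thus (8) holds.

*Suppose $G$ has no such set, but $p$ lies in both MVCs.* All coordinates of $p$ are positive, since otherwise $\rho_x(p)=0$. As $m\in\mathcal B(p)$, we have $\rho_m(p)\ge\alpha>\frac12$. Parts 1 and 2 of Proposition 1 therefore apply. There are two cases.

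- If $\chi_m(p)\le k^{-4}$, every sign vector has $X_p(m[z])=O(k^{-4})$. By Proposition 2, at least $R+4$ of these outcomes lie in $\mathcal B(p)$.
- If $\chi_m(p)>k^{-4}$, round $np$ to an outcome $m'$, changing each coordinate by less than one. The outcomes $m'+j(\mathbf e_*-\mathbf e_0)$, for $0\le j\le R+3$, have $X_p=O(k^{-13})$. They are more likely than $m$, so they lie in $\mathcal B(p)$.

In either case, $\mathbb P_p(\mathcal B(p))\ge(R+4)(1-O(k^{-4}))\Pi_m$. Since $R=O(k^3)$, this contradicts (8). ∎

### D. Confidence Bounds for a Mean

With a single sample there is no second set to constrain the parameter. We use the objective instead: in logarithmic coordinates, a linear cost acts as a quadratic penalty. This leads to the following problem.

Create two *nodes* $v,v'$ for each $v\in V$, and join them by $18$ *links* of demand $\omega_\ell=37/6$. For each edge $uv$, join $u$ and $v$ by one link of demand $\omega_\ell=3$. If $\ell$ joins $a$ and $b$, write $F_\ell=\{a,b,\ell\}$. For a real vector $t$ indexed by nodes and links, put
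$$\Gamma(t)=\|t\|^2-\#\{\ell:t(F_\ell)\ge\omega_\ell\}.$$

**Observation 2.** The minimum of $\Gamma$ is $\Gamma^*=\frac12\mathrm{vc}(G)-|E|\le0$, where $\mathrm{vc}(G)$ is the size of a smallest vertex cover.

*Proof.* For each $v$ in a smallest cover, set $t_v=t_{v'}=3$, and set $t_\ell=1/6$ on the $18$ links between them. Set all other coordinates to zero. This gives the value $\Gamma^*$.

Conversely, a link joining $a$ and $b$ contributes at least $\min\{0,(\omega_\ell-t_a-t_b)_+^2-1\}$. By Cauchy–Schwarz,
$$t_v^2+t_{v'}^2+18\big(\tfrac{37}6-t_v-t_{v'}\big)_+^2\ge\tfrac{37}2 .$$
So $v$, $v'$ and the links between them contribute at least $\min\{t_v^2,\frac12\}$. Let $U=\{v:t_v\ge1\}$. Every edge link contributes at least $-1$, and one with no endpoint in $U$ contributes at least $0$. Thus
$$\Gamma(t)\ge\tfrac12|U|+\#\{\text{edges missed by }U\}-|E|\ge\Gamma^*.\qquad∎$$

**Theorem 3.** *Fix a rational $\alpha\in(0,1)$. It is NP-hard to compute $\mathrm{UCB}_\alpha(x,c)$ with additive error $k^{-5}$. This holds even when all rewards are multiples of $k^{-5}$ and no category is observed twice.*

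*Proof.* Replacing $c$ by $\mathbf 1-c$, we may minimize $\langle c,p\rangle$ instead.

*Step 1: the outcome.* Let $n_0$ be the number of nodes and links. The *observed* categories are the nodes, the links, $10n_0^2$ *ballast* categories and one *counterweight*. Let $n$ be their number, and let $x$ equal $1$ on each. The unobserved categories are one *sink* and $f=n^C$ *fillers*, where $C$ is a sufficiently large constant. The notation $\tilde O$ hides polynomial factors in $n$ whose degrees do not depend on $C$.

Apply Observation 1 to the $2\nu$ nodes, and put $B=10\max_a\sigma_a$. Assign the integer labels
$$\kappa_a=B+\sigma_a,\qquad\kappa_\ell=-\kappa_a-\kappa_b\ \ (\ell\text{ joining }a,b),\qquad\kappa_{\rm ballast}=5B .$$
Label the counterweight so that the labels sum to zero. Its label is less than $-10B$. The nonempty sets of at most three observed categories with label sum zero are then exactly the $F_\ell$. Put
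$$h=\frac1{20\max_i|\kappa_i|},\qquad\mu=\binom f{n-3}\Big/\binom fn,\qquad\delta=\sqrt{2\mu}.$$
Then $1/h=\tilde O(1)$ and $nf^{-3}\le\mu=\tilde O(f^{-3})$.

Set $\theta^\circ_i=h\kappa_i$ on the nodes and ballast, and $\theta^\circ_\ell=h\kappa_\ell+\delta\omega_\ell$ on the links. Choose the counterweight coordinate so that $\sum_i\theta_i^\circ=0$.

*Step 2: coordinates.* Any $p\in\mathcal C^\star_\alpha(x)$ is positive on the observed categories. Let $g$ be the geometric mean of these $n$ coordinates. Write $p_i=ge^{\theta_i}$ for all $i$, allowing $\theta_i=-\infty$. On the observed categories, put $u=\theta-\theta^\circ$ and $t=-u/\delta$. Then
$$\sum_iu_i=0,\qquad\theta(F_\ell)=\delta\big(\omega_\ell-t(F_\ell)\big).$$
With $\psi(s)=e^s\mathbf 1\{s\le0\}$, the $p$-value is
$$\rho_x(p)=n!\binom fng^n\,\Psi,\qquad\Psi=\binom fn^{-1}\sum_{|z|=n}\psi\big(\langle\theta,z\rangle-\log z!\big).\tag{9}$$
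Split the argument of $\psi$ as $s_z+\xi_z$, where $\xi_z=\sum_{i\text{ filler}}\theta_iz_i$.

At most $\binom f{n-j}(2n+1)^j$ outcomes contain exactly $n-j$ distinct fillers. This gives the following classification.

| Class | Description | Number divided by $\binom fn$ |
|---|---|---|
| main | $n$ distinct fillers | $1$ |
| designated | a set $F_\ell$ and $n-3$ distinct fillers | $\mu$ per link |
| minor | any other outcome with at least $n-3$ distinct fillers | $\tilde O(1/f)$ |
| negligible | all remaining outcomes | $\tilde O(f^{-4})$ |

Let $\mathcal M$ consist of the minor outcomes that avoid the sink and have either a repeated category or a negative label sum. When $\|u\|=\tilde O(f^{-1/2})$, all observed $|\theta_i|$ are at most $0.06$. The choice of labels then gives
$$s_z<0\ \text{ on }\mathcal M,\qquad s_z\ge h/2\ \text{ on the other minor outcomes that avoid the sink.}\tag{10}$$
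Define
$$\Psi_0(u)=1+\binom fn^{-1}\sum_{z\in\mathcal M}e^{s_z}.$$
For $\|u\|\le1$, the function $\Psi_0-1$ and its first two derivatives are $\tilde O(1/f)$. They can be computed in polynomial time by grouping outcomes that differ by a permutation of the fillers.

*Step 3: the cost.* Let $\zeta=\nabla\log\Psi_0(0)$, and let $\bar\zeta$ be the mean of its coordinates. On the observed categories, put
$$\gamma_i=\frac{1+\zeta_i-\bar\zeta}n,\qquad c_i=\gamma_ie^{-\theta_i^\circ}\in[0,1].$$
Put $c_i=0$ elsewhere. Define $g_0$ by $n!\binom fng_0^n\Psi_0(0)=\alpha$. By (9),
$$J(p):=n\log\frac{\langle c,p\rangle}{g_0}=\log\frac{\rho_x(p)}\alpha+n\log\sum_i\gamma_ie^{u_i}-\log\frac\Psi{\Psi_0(0)}.\tag{11}$$

The function
$$H(u)=n\log\sum_i\gamma_ie^{u_i}-\log\frac{\Psi_0(u)}{\Psi_0(0)}$$
vanishes at zero, where its gradient is a multiple of $\mathbf 1$. For $\sum_iu_i=0$ and $\|u\|=\tilde O(f^{-1/2})$, Taylor's theorem therefore gives
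$$H(u)=\tfrac12\|u\|^2\big(1+\tilde O(f^{-1/2})\big)=\mu\|t\|^2\big(1+\tilde O(f^{-1/2})\big).\tag{12}$$
We will prove that
$$\Gamma^*-o(1)\le\frac1\mu\inf_{\mathcal C^\star_\alpha(x)}J\le\Gamma^*+\frac1{10}+o(1).\tag{13}$$

*Step 4: the upper bound.* Let $t$ minimize $\Gamma$. Since $\Gamma^*\le0$, we have $\|t\|^2\le n_0$ and $|\sum_it_i|\le n_0$. Extend $t$ to have sum zero by giving equal values to the ballast and zero to the counterweight. This adds at most $1/10$ to $\|t\|^2$.

Take $u=-\delta t$, and set $\theta_i=0$ on the fillers. Put
$$\underline\Psi=\Psi_0(u)+\mu\sum_{\ell:\,t(F_\ell)\ge\omega_\ell}e^{\theta(F_\ell)},$$
and choose $g$ so that $n!\binom fng^n\underline\Psi=\alpha$. Then $1/g=f\alpha^{-1/n}+\tilde O(1)>f+2n$, so positive mass remains for the sink. By (9) and (10), the resulting $p$ belongs to the MVC. Its value is
$$J(p)=H(u)-\log\big(\underline\Psi/\Psi_0(u)\big).$$
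Since $\theta(F_\ell)=\tilde O(\delta)$, equation (12) gives the upper bound in (13).

*Step 5: locating the competitors.* For the lower bound, it suffices to consider $p\in\mathcal C^\star_\alpha(x)$ with $J(p)\le0$. Permuting the unobserved categories changes neither $\rho_x$ nor the cost. We may thus assume that the sink is the most probable of them.

Each of the three terms in (11) is at least $-\tilde O(1/f)$. For the second term this follows from Jensen's inequality, and for the third from $\psi\le1$. Since their sum is nonpositive, each is $\tilde O(1/f)$ in absolute value. In particular, $\sum_i(e^{u_i}-1-u_i)=\tilde O(1/f)$. It follows that
$$\|u\|=\tilde O(f^{-1/2}),\qquad\Psi=1+\tilde O(1/f),\qquad1/g=f\alpha^{-1/n}+\tilde O(1).\tag{14}$$

Write $[s]=\min\{1,|s|\}$, and let $d$ be the average of $[\theta_i]$ over the fillers. For a set $U$ of $n+1$ fillers and $i\in U$,
$$\theta_i=\frac1n\sum_{j\in U}\theta(U\setminus j)-\theta(U\setminus i).$$
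Hence $[\theta_i]\le\sum_{j\in U}[\theta(U\setminus j)]$, an inequality that also holds if some coordinate is $-\infty$. Average over $U$ and $i$, and use $\psi(s)\le1-[s]/2$. The main outcomes then contribute at most
$$1-\frac d{2n+2}\tag{15}$$
to $\Psi$. Comparing with (14) gives $d=\tilde O(1/f)$.

Each filler satisfies $e^{\theta_i}\le1+[\theta_i]e^{\theta_{\rm sink}}$. Therefore
$$1/g=\sum_ie^{\theta_i}\le2n+f+(1+fd)e^{\theta_{\rm sink}} .$$
Since $\alpha^{-1/n}-1\ge\log(1/\alpha)/n$, equation (14) forces $\theta_{\rm sink}\ge5$ when $C$ is large. A minor outcome has $z!\le24$. So every minor outcome containing the sink has $s_z\ge1$.

*Step 6: unequal fillers do not help.* For arbitrary $\xi$,
$$\psi(s+\xi)\le e^s+[\xi]\quad(s\le0),\qquad\psi(s+\xi)\le[\xi]/\epsilon\quad(s\ge\epsilon,\ 0<\epsilon\le1).$$
Apply the first inequality on $\mathcal M$. Apply the second, with $\epsilon=h/2$, to the other minor outcomes. For a designated outcome, the second inequality gives
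$$\psi(s_z+\xi_z)\le\mathbf 1\{s_z\le\delta/f\}+(f/\delta)[\xi_z].$$

The minor and designated classes are invariant under permutations of the fillers. The average of $[\xi_z]$ over either class is thus at most $nd$. All terms involving $[\xi_z]$ together add at most
$$\tilde O\big(1/f+f\mu/\delta\big)\,d=\tilde O(f^{-1/2})\,d$$
to $\Psi$. This is no more than the loss in (15). Hence
$$\Psi\le\Psi_0(u)+\mu S+\tilde O(f^{-4}),\qquad S=\#\{\ell:t(F_\ell)\ge\omega_\ell-1/f\}.$$
Using (11), (12) and $\Psi_0\ge1$, we obtain
$$J(p)/\mu\ge\|t\|^2\big(1-\tilde O(f^{-1/2})\big)-S-\tilde O(1/f).$$
Since $J(p)\le0$ and $S\le n$, we have $\|t\|=\tilde O(1)$. Raise every link coordinate of $t$ by $1/f$, and discard the ballast and counterweight coordinates. The resulting vector meets $S$ demands and has squared norm at most $\|t\|^2+o(1)$. This proves the lower bound in (13).

*Step 7: precision.* The possible values of $\Gamma^*$ are spaced by $\frac12$. By (13), the corresponding ranges for $\inf J$ are separated by at least $\mu/5$. The infimum of the cost is $g_0\exp(\inf J/n)$, with $g_0\ge1/(2f)$. Its ranges are therefore separated by $\Omega(k^{-4})$. Rounding $c$ to multiples of $k^{-5}$ changes the infimum by at most $k^{-5}$. An approximation with error $k^{-5}$ thus determines $\mathrm{vc}(G)$. ∎

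## IV. Applications: A/B Testing and Bandits

The disjointness test of [5] changes its verdict at the critical level
$$\alpha^*(x,y)=\sup_{p\in\Delta_k}\min\{\rho_x(p),\rho_y(p)\}.$$

**Corollary 1.** Unless P = NP, no algorithm approximates $\alpha^*(x,y)$ to within $\tau$ in time polynomial in $k$, $|x|$, $|y|$ and $1/\tau$. Unless NP = coNP, disjointness has no certificates of polynomial size that can be checked in polynomial time. The latter statement holds for separated pairs at any fixed level, and also for pairs of equal size when the level is part of the input.

*Proof.* An approximation with error $\tau/2$ decides robust intersection. By Theorems 1 and 2, certificates of disjointness would certify the absence of a clique or of an independent set of a given size. ∎

The methods of [5] and [6] certify disjointness by covering the parameter space with cells and bounding the $p$-values on each. By Corollary 1, a better choice of cells cannot make such certificates both small and efficiently checkable in general, unless NP = coNP.

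Faster evaluation of $p$-values would not remove the obstacle. In Theorem 1 with $|x|=3$, the first $p$-value has $O(k^3)$ terms, and the second set enters only through the ellipsoidal bounds (3). The hardness comes from the shape of the first set.

The confidence interval for a mean proposed in [4] has upper endpoint $\mathrm{UCB}_\alpha(x,c)$. By Theorem 3, computing this bandit index for one arm is NP-hard, for example at 95% confidence. For a confidence set defined by a Kullback–Leibler ball, the same computation is a convex program.

## V. Summary

We showed that intersecting two MVCs and maximizing a mean over one are NP-hard when the number of categories is part of the input. Both problems remain hard at every fixed confidence level and with inverse polynomial tolerances.

These are worst-case results, and we did not optimize the exponents in the reductions. Theorem 3 uses many more categories than observations, and Theorem 2 uses an exponentially small confidence $1-\alpha$. The complexity of exact intersection remains open when the sample sizes are equal and the level is also fixed.

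## Appendix

### A. Proof of Proposition 1

*Part 1.* We use a Kullback–Leibler outer bound, as in [4]. There are at most $(n+1)^{k-1}$ outcomes, so
$$\rho_m(p)\le(n+1)^{k-1}\,\mathbb P_p(m)\le(n+1)^{k-1}e^{-n\,\mathrm{KL}(m/n,\,p)}.$$
With $a_i=np_i/m_i-1$, the hypothesis gives
$$\sum_im_i\big(a_i-\log(1+a_i)\big)=n\,\mathrm{KL}(m/n,p)\le\Lambda .$$
Each summand is nonnegative, and $\Lambda/m_i\le\eta^2$. Thus every $a_i$ is small, and $a_i-\log(1+a_i)\ge a_i^2/3$. It follows that $\chi_m(p)=\sum_im_ia_i^2\le3\Lambda$.

*Part 2.* Put $\epsilon=(\Lambda/\min_im_i)^{1/2}$, so that $\Lambda\epsilon=\eta$. The ratios $np_i/m_i$ and $z_i/(np_i)$ are $1+O(\epsilon)$. This proves the assertion about $X_p(m)$. Stirling's formula gives
$$\log\frac{\mathbb P_p(z)}{\Pi_m}=-\frac12\sum_i\log\frac{z_i}{m_i}-\sum_iz_i\log\frac{z_i}{np_i}+O\Big(\frac k{\min_im_i}\Big).$$
The first sum is $O(k\epsilon)$. The second is $\frac12X_p(z)(1+O(\epsilon))$, because $\sum_i(z_i-np_i)=0$. All errors are $O(\eta)$.

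*Part 3.* If $\chi_m(p)>3\Lambda$, use Part 1. Otherwise, let $Z$ be a random outcome under $p$. Pearson's statistic $X_p(Z)$ has mean $k-1$ and variance [14]
$$2(k-1)+\frac1n\Big(\sum_i\frac1{p_i}-k^2-2k+2\Big)\le3k .$$
By Chebyshev's inequality, $|X_p(Z)-k|\le\frac12k^{3/4}$ with probability $1-O(k^{-1/2})$. By Part 2, all these outcomes are less likely than $m$ in the first case, and more likely than $m$ in the second. ∎

### B. Robust Intersection Is in NP

The certificate is a rational point $p\in\Delta_k$ with positive coordinates and polynomially many bits. Put $n=\max\{|x|,|y|\}$ and $\gamma=\tau^2/(200n)$. The log-likelihood ratio
$$L_z(p)=\sum_i\Big((z_i-x_i)\log p_i-\log\frac{z_i!}{x_i!}\Big)$$
has one term per category. Round each term to a multiple of $\gamma/(4k)$, with error at most $\gamma/(4k)$, and call the resulting sum $\tilde L_z$.

As in the lattice method of [7], dynamic programming over the category, the partial count and the partial sum computes
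$$\mathbb P_p(x)+\mathbb P_p\{z:\tilde L_z<-\gamma/2\}$$
exactly in polynomial time. This number is at most $\rho_x(p)$. The verifier accepts if it and its analogue for $y$ are both at least $\alpha$. A separated pair is never accepted.

Suppose the pair overlaps, and let $q$ be the center of the ball. Its coordinates are at least $\tau/2$. Choose $p_i\propto q_ie^{\xi_i}$, where the $\xi_i$ are independent and uniform on $[0,\tau/(8n)]$. Then $p$ lies in the ball, and $\mathbb P_p(z)\le2\,\mathbb P_q(z)$ for every outcome of size at most $n$.

For $z\ne x$, the ratio $L_z(p)$ is affine in $\xi$, with at least one nonzero integer coefficient. Hence
$$\Pr\big(|L_z(p)|\le\gamma\big)\le16n\gamma/\tau=0.08\,\tau .$$
The expected mass of these near ties is at most $0.16\tau$, and the same holds for $y$. Some choice of $p$ makes both masses smaller than $\tau/2$.

For that choice, $x$ together with the outcomes satisfying $L_z<-\gamma$ has mass at least $\alpha+\tau/2$, and likewise for $y$. Rounding $p$ to polynomially many bits keeps these masses at least $\alpha$ and these ratios below $-3\gamma/4$. The verifier then accepts. ∎
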